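# The price of sparse Hessians in interior-point methods for minimax optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal interior-point method of Lukšan, Matonoha and Vlček minimizes the maximum of $m$ functions of $n$ variables. Its barrier has a Hessian consisting of a sparse block $H$ and one dense row and column. For convex quadratic functions the logarithmic barrier has self-concordance parameter $m$, while parameter $n+1$ is attainable without sparsity. We show that, in the worst case, a self-concordant barrier cannot have both advantages.

For $k\ge3$ we construct problems with $m=dn$ convex quadratics, each of at most $k$ variables, for which every self-concordant barrier with at most $n(15d)^{-1/(k-2)}-dk^2$ nonzero entries in each row of $H$ has parameter at least $m$. If $d\ge4$ and the subtracted term is at most half of the first, this threshold is sharp within a factor $O(\log n)$. For suitable constants $d,k$ and large $n$, a parameter at most $Kn$ forces a sparsity pattern with $(1-\delta)n^2$ positions. If $d$, $k$ and the row counts of the pattern are bounded, halving the parameter requires $\Omega(n)$ auxiliary variables. Finally, we determine the exact worst-case parameter for convex problems with any prescribed pattern.

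**Keywords:** Minimax optimization, large-scale optimization, interior-point methods, self-concordant barriers, sparse Hessian matrices, lower bounds.

## 1 Introduction

We study the minimization of
$$F(x)=\max_{1\le i\le m}f_i(x),\qquad x\in R^n, \tag{1}$$
where each $f_i$ depends on few variables. Lukšan, Matonoha and Vlček [10] treat this problem on the epigraph $\Omega=\{(x,z):z>F(x)\}$ by minimizing
$$B(x,z;\mu)=z+\mu\Phi(x,z),\qquad \Phi(x,z)=\sum_{i=1}^m\varphi(z-f_i(x)), \tag{2}$$
for decreasing $\mu>0$. Their method is suitable for large problems because $H=\nabla^2_{xx}\Phi$ is sparse, and the only dense row and column belong to $z$, which is eliminated. They compare four functions $\varphi$. For $\varphi(t)=-\log t$, the minimizer $z(x;\mu)$ with respect to $z$ satisfies
$$\mu\le z(x;\mu)-F(x)\le m\mu \tag{3}$$
(see [10, Lemma 1 and Corollary 1]).

We ask whether a better barrier can remove the factor $m$ while $H$ stays sparse. We do not require $\Phi$ to be a sum, or to be efficiently computable. We impose only the standard condition of [12].

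**Condition 1.** $\Phi$ is a convex $C^3$ function on an open convex set $D$ and tends to infinity at every boundary point of $D$. With $\|h\|_y=(h^T\nabla^2\Phi(y)h)^{1/2}$, it satisfies
$$|\nabla^3\Phi(y)[h,h,h]|\le2\|h\|_y^3,\qquad |\nabla\Phi(y)^Th|\le\sqrt\nu\,\|h\|_y$$
for all $y\in D$ and all $h$.

Such a function is called a *$\nu$-barrier*. It yields a path-following method with $O(\sqrt\nu\log(1/\varepsilon))$ iterations. If the $f_i$ are convex quadratics, the logarithmic barrier in (2) is an $m$-barrier. The *pattern* of $\Phi$ is the set of positions $(u,v)$ at which $H_{uv}$ does not vanish identically.

Without sparsity the answer is known. Every convex domain in $R^N$ has an $N$-barrier. Lee and Yue [9] proved this for the universal barrier, and Chewi [3] for the entropic barrier of a convex body. For polytopes, Lee and Sidford [8] give a barrier with parameter $O(N\log^5m)$ that is computable in polynomial time. Sparsity is sometimes compatible with such a gain. For $F(x)=\|x\|_\infty$, where $m=2n$, the classical barrier $-\sum_v\log(z^2-x_v^2)+(n-1)\log z$ has parameter $n+1$ and a diagonal $H$.

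The closest earlier lower bound is that of Nesterov and Nemirovskii [12, Proposition 2.3.6], which counts linearly independent facets through a boundary point. Other bounds are given in [6], [11, Theorem 5.4.1] and [15]. They hold for all barriers of a domain, so they cannot exceed its dimension. The bounds for $\ell_p$ balls in [2] concern symmetric barriers and also stay within the dimension. We know of no published lower bound in terms of Hessian sparsity. The bounds below exceed the dimension, because sparsity forces the contributions of linearly *dependent* facets to add up.

Our results concern exact Hessians of functions satisfying Condition 1. They do not cover barriers that violate it, or methods that only approximate the Hessian. In particular, they do not conflict with the reweighting algorithm of [8], which solves sparse linear systems.

Section 2 describes the hard problems. Section 3 proves the main lower bound and derives consequences for (3) and for short-step methods. Section 4 shows that the amount of fill-in needed to get below $m$ is determined up to a logarithmic factor. Section 5 allows further dense variables besides $z$. Section 6 gives the exact worst-case parameter for a prescribed pattern.

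## 2 Description of the problems

We write $e$ for the vector of ones, $e_v$ for a unit vector, $e_W$ for the indicator vector of a set $W$, and $\partial_v=\partial/\partial x_v$. The symbol $O(1)$ denotes a quantity that stays bounded as $\varepsilon\to0$, with the problem and the barrier fixed.

We use the following standard facts (see [12, Chapter 2] or [11, Chapter 5]). Parameters add when barriers are added. The restriction of a $\nu$-barrier to an affine subspace meeting its domain is a $\nu$-barrier. For a $\nu$-barrier $\Phi$ on $D$ and $y\in D$,
$$\|h\|_y<1\ \Rightarrow\ y+h\in D,\quad \Phi(y+h)\le\Phi(y)+\nabla\Phi(y)^Th-\|h\|_y-\log(1-\|h\|_y), \tag{4}$$
$$\nabla\Phi(y)^T(y'-y)\le\nu\qquad\text{for all }y'\in\operatorname{cl}D. \tag{5}$$
We also use [9, Theorem 2]: an open convex set in $R^N$ containing no line has an $N$-barrier. Factoring out the lines extends this to all open convex sets.

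The first lemma is a local form of the argument of Nesterov and Nemirovskii.

**Lemma 1.** *Let $\Phi$ be a $\nu$-barrier on $D$, and let $y$ and $y-\eta p$ lie in $D$, where $\eta>0$. Then $\nabla\Phi(y)^Tp\ge-\nu/\eta$. If also $y+\sigma p\notin D$ for some $\sigma>0$, then*
$$\nabla\Phi(y)^Tp\ge\frac1\sigma-\frac{2(\nu+1)}\eta .$$

**Proof.** The first assertion follows from (5). Put $\psi(\tau)=\Phi(y+\tau p)$. By (4), $\psi''(\tau)\ge(\sigma-\tau)^{-2}$ on $[-\eta,0]$. By (5), $\psi'(-\eta/2)\ge-2\nu/\eta$. Integration over $[-\eta/2,0]$ gives $\psi'(0)\ge-2\nu/\eta+1/\sigma-1/(\sigma+\eta/2)$. $\square$

Fix integers $n\ge1$, $d\ge1$, $k\ge3$, and put
$$m=dn,\qquad s=n(15d)^{-1/(k-2)},\qquad \bar s=s-dk^2. \tag{6}$$
Let $A\in R^{m\times n}$ be a nonnegative matrix with rows $a_i^T$, and let $S_i$ be the support of $a_i$. For $W\subset\{1,\dots,n\}$ and $1\le v\le n$, define
$$I(W)=\{i:S_i\subset W\},\qquad I_v=\{i:v\in S_i\},\qquad N_v=\bigcup_{i\in I_v}S_i,\qquad c_v=\sum_{i=1}^m a_{iv}.$$

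**Lemma 2.** *There is a nonnegative matrix $A\in R^{m\times n}$ of rank $n$ with $Ae=e$ and the following properties.*

1. *$|S_i|\le k$, $|N_v|\le dk^2$ and $d/2\le c_v\le2d$ for all $i$ and $v$.*
2. *The vectors $a_i$, $i\in I(W)$, are linearly independent whenever $|W|\le s$.*

**Proof.** We use the union bound familiar from expander codes [14].

(a) Take independent uniformly random $n\times n$ permutation matrices $P_{jl}$, $1\le j\le d$, $1\le l\le k$. Stack the $d$ matrices $k^{-1}\sum_lP_{jl}$. The row sums are $1$ and the column sums are $d$. Each row has at most $k$ nonzero entries and each column at most $dk$, so $|N_v|\le dk^2$.

A random permutation maps $q$ given elements into a given set of size $w$ with probability at most $(w/n)^q$. For $1\le w\le s$, the probability that some set of size $w$ contains the supports of $w+1$ rows is therefore at most
$$\binom nw\binom m{w+1}\Big(\frac wn\Big)^{k(w+1)}\le\Big(\exp(2)\,d\,\Big(\frac wn\Big)^{k-2}\Big)^{w+1}<2^{-(w+1)}.$$
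These bounds have sum less than one. Hence some realization satisfies $|I(W)|\le|W|$ whenever $|W|\le s$.

(b) Let $|W|\le s$ and $J\subset I(W)$. Applying (a) to the set $\bigcup_{i\in J}S_i$ shows that it has at least $|J|$ elements. By Hall's theorem, the sets $S_i$, $i\in I(W)$, have distinct representatives. Thus some minor of order $|I(W)|$ of these rows is a nonzero polynomial in the nonzero entries of the matrix. The same holds for the determinant of the first $n$ rows, whose support contains that of $P_{11}$.

An arbitrarily small perturbation of the nonzero entries makes all these finitely many polynomials nonzero. Rescaling the rows restores $Ae=e$ and preserves independence. If the perturbation is small enough, then $d/2\le c_v\le2d$. $\square$

We fix such a matrix and denote its smallest positive entry by $\underline a$. Note that $\sum_vc_v=m$. The hard problems are
$$F(x)=\max_{1\le i\le m}(a_i^Tx)^2 \tag{7}$$
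and
$$F(x)=\max_{1\le i\le m}|a_i^Tx|. \tag{8}$$
The functions in (7) are nonnegative convex quadratics, and the level sets of $F$ are compact. Thus Assumptions 1 and 2 of [10] hold. Problem (8) is of the Chebyshev type tested in [10] and has $2m$ linear pieces.

The two epigraphs have the same section at $z=1$, namely
$$P=\{x:\|Ax\|_\infty<1\}.$$
All $m$ constraints $a_i^Tx\le1$ are active at its vertex $e$.

Let $N_v\subset W$ and $|W|\le s$, so that $I_v\subset I(W)$. By Lemma 2, there are vectors $p_i$, $i\in I_v$, supported in $W$, with $a_j^Tp_i=\delta_{ij}$ for all $j\in I(W)$. Put
$$p_0=e_v-\sum_{i\in I_v}a_{iv}p_i,\qquad \mathcal P(v,W)=\{p_0\}\cup\{p_i:i\in I_v\}.$$
Then $a_j^Tp_0=0$ for $j\in I(W)$. Consequently,
$$a_j^Tp\ge0\qquad\text{for all }j\in I(W),\ p\in\mathcal P(v,W). \tag{9}$$
Fix one such family for each of the finitely many pairs $(v,W)$. Let $M\ge1$ bound all the resulting numbers $\|Ap\|_\infty$.

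**Lemma 3.** *Let $\Psi$ be a $\nu$-barrier on $D\subset P$. Let $N_v\subset W$, $|W|\le s$ and $\eta>0$. If $y\in D$ and $y-\eta p\in D$ for all $p\in\mathcal P(v,W)$, then*
$$\partial_v\Psi(y)\ge\sum_{i\in I_v}\frac{a_{iv}}{1-a_i^Ty}-\frac{2(\nu+1)(1+c_v)}\eta .$$

**Proof.** For $i\in I_v$, the point $y+(1-a_i^Ty)p_i$ is not in $P$. Apply the second assertion of Lemma 1 to each $p_i$ and the first assertion to $p_0$. Then add the inequalities according to $e_v=p_0+\sum_{i\in I_v}a_{iv}p_i$. $\square$

## 3 Lower bound for sparse Hessian matrices

Let $\Phi$ be a $\nu$-barrier on the epigraph of (7) or (8). Call row $v$ *light* if there is $\gamma\ge0$ such that, for every $x\in P$, at most $\bar s$ entries in row $v$ of $H(x,1)$ are less than $-\gamma$.

In particular, a row is light if it has at most $\bar s$ nonzero entries at each point. Their positions may depend on the point. A light row may also contain any number of positive entries and of uniformly bounded entries.

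**Theorem 1.** *Every $\nu$-barrier on the epigraph of (7) or (8) satisfies*
$$\nu\ge\sum_{v\ \mathrm{light}}c_v.$$
*In particular, $\nu\ge m$ if all rows are light. In general, at most $2\nu/d$ rows are light.*

**Proof.** Put $\Psi=\Phi(\cdot,1)$, which is a $\nu$-barrier on $P$. For $0<\varepsilon\le1/2$, let $x^\varepsilon=(1-\varepsilon)e$. For each light row we compare $x^\varepsilon$ with a point at which the nearly active constraints are linearly independent.

(a) Let row $v$ be light with constant $\gamma$. The compact box
$$K=\{y:0\le y\le x^\varepsilon,\ \ y_u=1-\varepsilon\text{ for }u\in N_v\}$$
lies in $P$ and contains $x^\varepsilon$. Let $y$ minimize the function $\partial_v\Psi(y)+(\gamma+1)e^Ty$ over $K$. Comparison with $x^\varepsilon$ gives
$$\partial_v\Psi(x^\varepsilon)\ge\partial_v\Psi(y)-(\gamma+1)n. \tag{10}$$
If $u\notin N_v$ and $y_u>0$, then $y_u$ can be decreased within $K$. Optimality therefore gives $H_{vu}(y,1)+\gamma+1\le0$. There are at most $\bar s$ such indices $u$. Hence the support $W$ of $y$ satisfies $N_v\subset W$ and $|W|\le dk^2+\bar s=s$.

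(b) We have $0\le a_j^Ty<1$ for all $j$. If $j\notin I(W)$, then $y$ vanishes at some index in $S_j$, so $a_j^Ty\le1-\underline a$. Put $\eta=\underline a/(2M)$, which does not depend on $\varepsilon$. These inequalities and (9) show that $y-\eta p\in P$ for all $p\in\mathcal P(v,W)$.

For $i\in I_v$ we have $S_i\subset N_v$, so $1-a_i^Ty=\varepsilon$. Lemma 3 and (10) now give
$$\partial_v\Psi(x^\varepsilon)\ge c_v/\varepsilon-O(1).$$

(c) For an arbitrary row $v$, the point $x^\varepsilon-e_v/2$ lies in $P$. Thus $\partial_v\Psi(x^\varepsilon)\ge-2\nu$ by Lemma 1. Summing over all rows, we obtain
$$e^T\nabla\Psi(x^\varepsilon)\ge\frac1\varepsilon\sum_{v\ \mathrm{light}}c_v-O(1). \tag{11}$$
On the other hand, (5) with $y'=e$ gives $\varepsilon\, e^T\nabla\Psi(x^\varepsilon)\le\nu$. Letting $\varepsilon\to0$ proves the inequality. The remaining assertions follow from $\sum_vc_v=m$ and $c_v\ge d/2$. $\square$

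**Corollary 1.** *(a) Let $k=3$ and $d\le\sqrt n/17$, and consider problem (7). Among barriers with at most $n/(30d)$ nonzero entries in each row of $H$ at each point, the logarithmic barrier has the smallest parameter, namely $m$. The pattern of every barrier with $\nu\le m/4$ has at least $n^2/(60d)$ positions.*

*(b) For every $K\ge1$ and $0<\delta<1$ there are constants $d,k$ with the following property. For all sufficiently large $n$, the logarithmic barrier of (7) has at most $dk^2$ nonzero entries in each row of $H$, but the pattern of every barrier with $\nu\le Kn$ has at least $(1-\delta)n^2$ positions.*

**Proof.** For the logarithmic barrier, row $v$ of $H$ is supported in $N_v$. For any barrier, a row that is not light contributes more than $\bar s$ positions to the pattern.

(a) Here $\bar s=n/(15d)-9d\ge n/(30d)\ge9d$. Thus the logarithmic barrier belongs to the stated class, and every member of the class has only light rows. If $\nu\le m/4$, at most $n/2$ rows are light.

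(b) Choose $d\ge4K/\delta$. Then choose $k$ so that $(15d)^{-1/(k-2)}\ge1-\delta/4$, and let $n\ge4dk^2/\delta$. At most $\delta n/2$ rows are light, and $\bar s\ge(1-\delta/2)n$. The pattern therefore has at least $(1-\delta/2)^2n^2\ge(1-\delta)n^2$ positions. $\square$

Part (a) allows $m$ of order $n^{3/2}$. Part (b) applies to the universal barrier, and to any other construction with parameter $O(n)$.

The next corollary shows that the loss affects the method itself, and not only the constant in Condition 1. Its last part uses the standard comparison of barrier values with step lengths, as in [13].

**Corollary 2.** *Let $\Phi$ be a $\nu$-barrier on the epigraph of (8), and let all rows be light. Then the minimizer $z(0;\mu)$ of $z+\mu\Phi(0,z)$ satisfies*
$$\limsup_{\mu\to0}\frac{z(0;\mu)-F(0)}\mu\ge m. \tag{12}$$
*Moreover, any sequence in $\Omega$ with a fixed starting point and steps $\|y_{j+1}-y_j\|_{y_j}\le1/2$ needs at least $m\nu^{-1/2}\log(1/\varepsilon)-O(1)$ steps to reach $z\le\varepsilon$.*

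**Proof.** (a) Integrating (11) gives $\Phi(x^\varepsilon,1)\ge m\log(1/\varepsilon)-O(1)$. Let $(x,z)\in\Omega$ with $z\le1/4$. Since $|1-2z-a_i^Tx|\le1-z$ for all $i$, the vector $(x^{2z},1)-(x,z)$ belongs to the cone $\operatorname{cl}\Omega$. By (5), $\Phi$ is nonincreasing along every direction in this cone. Hence there is a constant $C$, independent of $(x,z)$, such that
$$\Phi(x,z)\ge\Phi(x^{2z},1)\ge m\log(1/z)-C. \tag{13}$$

(b) Put $\psi(z)=\Phi(0,z)$. By (4) and (5), $\psi''(z)\ge z^{-2}$ and $-\nu/z\le\psi'(z)\le0$. Thus $\psi'$ maps $(0,\infty)$ increasingly onto $(-\infty,0)$. The point $z=z(0;\mu)$ is determined by $1+\mu\psi'(z)=0$, so $z/\mu=-z\psi'(z)$.

If (12) failed, we would have $-z\psi'(z)\le m'<m$ for all small $z$. Integration would then contradict (13).

(c) By (4) and Condition 1, each step increases $\Phi$ by at most $\sqrt\nu/2+\log2-1/2\le\sqrt\nu$. The last assertion now follows from (13). $\square$

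For problem (8), the upper bound in (3) equals $2m\mu$. By (12), no barrier with light rows improves it by more than a factor of two. If in addition $\nu=O(m)$, short-step methods need $\Omega(\sqrt m\log(1/\varepsilon))$ steps as $\varepsilon\to0$. With the universal barrier, $O(\sqrt n\log(1/\varepsilon))$ steps suffice.

## 4 Sharpness of the fill-in threshold

We now show that slightly more fill-in always permits a parameter below $m$. The combinatorial step finds a small dense subhypergraph. Arguments of this kind are known (see [4], [7]), and we include one for completeness. Put $h=\lfloor\log_2n\rfloor+1$.

**Lemma 4.** *A loopless multigraph with $n$ vertices and more than $3n$ edges has a subgraph with at most $4h$ edges and with more edges than vertices.*

**Proof.** Repeatedly delete vertices of degree at most three. A nonempty multigraph of minimum degree at least four remains. Grow a breadth-first search tree in it.

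Suppose that at most one edge outside the tree has an endpoint at depth less than $h$. Then every vertex at such a depth has at least two children. This gives $2^h>n$ vertices at depth $h$, which is impossible.

Hence there are two such edges. Together with the tree paths from the root to their endpoints, they form the required subgraph. $\square$

**Theorem 2.** *Let $3\le k\le n$, $d\ge4$ and $m=dn$. Let $f_1,\dots,f_m$ be any convex quadratic functions, each of at most $k$ variables. Put $\rho=\lceil n(4/d)^{1/(k-2)}\rceil+k$. Then there are a set $W$ with $|W|\le5h(\rho+2)$ and an $(m-1)$-barrier on $\Omega$ whose pattern lies in the union of $W\times W$ and the patterns of the individual logarithmic terms.*

**Proof.** (a) We first find $W$ such that at least $|W|+2$ functions depend only on variables in $W$. If $4h(\rho+2)>n$, take $W=\{1,\dots,n\}$.

Otherwise, enlarge the support of each $f_i$ to exactly $k$ indices. Split it into a pair and a set $T_i$ of size $k-2$. A uniformly random set of $\rho$ indices contains $T_i$ with probability at least $((\rho-k)/n)^{k-2}\ge4/d$. Thus some set $T$ of size $\rho$ contains $T_i$ for at least $4n$ indices $i$. The corresponding pairs form a multigraph with at least $4n$ edges.

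Apply Lemma 4 a total of $\rho+2$ times, each time removing the edges found. Before each application, fewer than $n$ edges have been removed. Let $V_1,\dots,V_{\rho+2}$ be the resulting vertex sets, and put $W=T\cup\bigcup_jV_j$. Then $|W|\le5h(\rho+2)$. The selected edges correspond to at least $\sum_j|V_j|+\rho+2\ge|W|+2$ functions, all supported in $W$.

(b) The epigraph of the maximum of these functions lies in $R^{|W|+1}$, so it has a $(|W|+1)$-barrier by [9]. Add the logarithmic terms of the other functions. The sum has parameter at most $|W|+1+m-(|W|+2)=m-1$. $\square$

Suppose that $d\ge4$ and $2dk^2\le s$. Then $\rho+2\le61s$. For problem (7), a barrier with at most $s/2$ nonzero entries per row cannot have parameter below $m$, whereas one with $O(s\log n)$ entries per row can. This determines the threshold for *any* improvement of $m$. An improvement by a constant factor may require more fill-in.

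## 5 Barriers with auxiliary variables

One could try to keep $H$ sparse by adding $r$ variables $t$ with dense rows and columns, and eliminating them together with $z$. This produces a sparse matrix with a correction of rank at most $r+1$.

Accordingly, let $Q\subset R^n\times R\times R^r$ be an open convex set whose projection along $t$ is the epigraph of (7) or (8). Let $\Phi(x,z,t)$ be a $\nu$-barrier on $Q$. Define a graph $\Gamma$ on $\{1,\dots,n\}$ by joining distinct $u,v$ if $\partial_u\partial_v\Phi\not\equiv0$ or $u\in N_v$. We place no restriction on derivatives involving $z$ or $t$.

**Lemma 5.** *Let $\Psi$ satisfy Condition 1 on $D$, and let $q^T\nabla^2\Psi\,g=0$ throughout $D$. If $x\in D$ and $x+q+g\in D$, then $x+q\in D$.*

**Proof.** Otherwise, the path $x+\alpha q$ first leaves $D$ at some $\alpha_0\in(0,1]$. For $0\le\alpha<\alpha_0$, the segment from $x+\alpha q$ to $x+\alpha(q+g)$ lies in $D$, and $q^T\nabla\Psi$ is constant on it. This function is bounded on the compact segment from $x$ to $x+q+g$. Hence $\Psi(x+\alpha q)$ stays bounded as $\alpha\to\alpha_0$, contrary to Condition 1. $\square$

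**Theorem 3.** *Suppose that every vertex of $\Gamma$ has at most $b-1$ neighbours, where $b\le s$. Then*
$$\nu\ge m-2drb^5.$$

**Proof.** We find a section of $Q$, with $z$ and $t$ fixed, on which Lemma 3 applies to most coordinates.

(a) Let $W_v$ and $U_v$ be the balls of radii one and two about $v$ in $\Gamma$. Then $N_v\subset W_v$ and $|W_v|\le s$. Put
$$q_v=(M/\underline a)\,e_{U_v\setminus W_v},\qquad \mathcal Q_v=\{e_v,\,q_v\}\cup\{q_v+p:p\in\mathcal P(v,W_v)\}.$$
Every $q\in\mathcal Q_v$ is supported in $U_v$ and satisfies $Aq\ge0$. To check this for $q=q_v+p$, consider a row $j$:

- If $S_j\subset W_v$, use (9).
- If $S_j\cap W_v=\emptyset$, then $a_j^Tp=0$.
- Otherwise $S_j$ meets $U_v\setminus W_v$, so $a_j^Tq_v\ge M\ge|a_j^Tp|$.

Let $\mathcal Q=\bigcup_v\mathcal Q_v$. Choose $\theta>0$ with $\theta\|Aq\|_\infty\le1$ for all $q\in\mathcal Q$. Put $\omega=1/(2r+1)$ and $\eta=\omega\theta/2$. None of these quantities depends on $\varepsilon$.

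(b) Let $0<\varepsilon<\min(1,\eta/n)$ and $x^0=(1-\varepsilon^2)e$. The points $x^0$ and $x^0-\theta q$, $q\in\mathcal Q$, lie in $P$. Choose $t^0$ and vectors $\tau(q)$ such that
$$(x^0,1,t^0)\in Q,\qquad (x^0-\theta q,\,1,\,t^0+\tau(q))\in Q. \tag{14}$$
Among the vectors $\tau(q)$, choose a basis $\tau(q^1),\dots,\tau(q^l)$ of their span with maximal volume (a barycentric spanner, as in [1]). Then $l\le r$. By Cramer's rule, every $\tau(q)$ equals $\sum_j\beta_j\tau(q^j)$ with $|\beta_j|\le1$. Define
$$x^*=x^0-2\eta\sum_jq^j,\qquad t^*=t^0+\omega\sum_j\tau(q^j),\qquad D=\{x:(x,1,t^*)\in Q\}.$$
Then $x^*\in D\subset P$, and $\Psi=\Phi(\cdot,1,t^*)$ is a $\nu$-barrier on $D$.

Given $q\in\mathcal Q$, form a convex combination of the points (14). Give weight $\omega$ to the point of $q$, weight $\omega(1-\beta_j)$ to the point of $q^j$, and the remaining weight to $(x^0,1,t^0)$. The remaining weight is nonnegative because $\omega(1+2l)\le1$. The $t$-component of this combination is $t^*$, so
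$$x^*-2\eta q+2\eta\sum_j\beta_jq^j\in D. \tag{15}$$

(c) Let $T$ be the union of the supports of $q^1,\dots,q^l$. Let $V$ be the set of vertices at distance greater than three from $T$. Since $T$ is covered by at most $r$ balls of radius two, the complement of $V$ is covered by at most $r$ balls of radius five. Thus
$$\sum_{v\in V}c_v\ge m-2drb^5. \tag{16}$$
For $v\in V$, the sets $U_v$ and $T$ are disjoint and no edge joins them. Lemma 5 and (15) therefore give
$$x^*-2\eta q\in D\qquad\text{for all }v\in V,\ q\in\mathcal Q_v. \tag{17}$$

(d) Since $n\varepsilon<\eta$, convexity and (17) with $q=e_v$ give $x^*-2\varepsilon e_V\in D$. Put $x=x^*-\varepsilon e_V$. Taking midpoints shows that $x\in D$, and that $x-\eta q\in D$ for all $v\in V$ and $q\in\mathcal Q_v$.

Fix $v\in V$ and put $y=x-\eta q_v$. Then $y\in D$, and $y-\eta p\in D$ for all $p\in\mathcal P(v,W_v)$. The points $x$ and $y$ agree on $W_v$, so $\partial_v\Psi(x)=\partial_v\Psi(y)$ by the definition of $\Gamma$. For $i\in I_v$, the set $S_i$ lies in $W_v$ and avoids $T$, so $1-a_i^Ty\le\varepsilon+\varepsilon^2$. Lemma 3 gives
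$$\partial_v\Psi(x)\ge\frac{c_v}{\varepsilon+\varepsilon^2}-\frac{2(\nu+1)(1+2d)}\eta .$$
By (5), $\varepsilon\sum_{v\in V}\partial_v\Psi(x)=\nabla\Psi(x)^T(x^*-x)\le\nu$. Together with (16), this yields
$$\nu\ge\frac{m-2drb^5}{1+\varepsilon}-\frac{2n\varepsilon(\nu+1)(1+2d)}\eta .$$
Letting $\varepsilon\to0$ completes the proof. $\square$

In particular, $\nu\le m/2$ requires $r\ge n/(4b^5)$.

For fixed $d\ge7$, $k$ and $b\ge dk^2$, this order in $n$ is optimal for problem (8). Introduce $t\in R^n$ and $\zeta\in R$ subject to
$$\|x-t\|_\infty<\zeta,\qquad F(t)<z-\zeta.$$
Since $F$ is $1$-Lipschitz in the maximum norm, this set projects onto $\Omega$. Use logarithmic terms for the first condition and the universal barrier for the second. The result has $r=n+1$, parameter $3n+1$ and a diagonal $H$.

## 6 Prescribed sparsity pattern

The algorithm of [10] fixes the pattern of $H$ before the first iteration. For a fixed pattern, the worst-case parameter can be found exactly.

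Let $G$ be a graph on $\{1,\dots,n\}$, and let $\mathcal C$ be the set of its maximal cliques. Problem (1) is *compatible* with $G$ if each $f_i$ is convex and depends only on the variables of some clique. A barrier is *compatible* with $G$ if $H_{uv}\equiv0$ for all distinct nonadjacent $u,v$. Put
$$\nu(G)=\sum_{C\in\mathcal C}(|C|+1).$$

**Theorem 4.** *Every problem compatible with $G$ has a compatible $\nu(G)$-barrier. There is a compatible problem of the form $F(x)=\max_i|1+a_i^Tx|$ for which every compatible $\nu$-barrier has $\nu\ge\nu(G)$.*

**Proof.** (a) Assign each function to a maximal clique containing its variables. The functions assigned to $C$ define a convex epigraph in $R^{|C|+1}$. Adding the barriers that [9] provides for these epigraphs proves the first assertion.

(b) For each $C\in\mathcal C$, choose $|C|+1$ affinely independent nonnegative vectors $a_{C,j}$, $0\le j\le|C|$, with support exactly $C$ and $a_{C,j}^Te\le1/2$. These vectors define $F$, and $\Omega$ contains $[-1,0)^n\times\{1\}$.

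Let $\Phi$ be a compatible $\nu$-barrier. Write $[n]=\{1,\dots,n\}$. For $S\subset[n]$ and $0<\varepsilon\le1/2$, put
$$y_S(\varepsilon)=(-\varepsilon e_S-e_{[n]\setminus S},\,1),\qquad g_S(\varepsilon)=\Phi(y_S(\varepsilon)).$$

We use Möbius inversion, as in Grimmett's proof of the Hammersley–Clifford theorem [5]. Let $\hat g_T=\sum_{S\subset T}(-1)^{|T\setminus S|}g_S$. If $T$ contains distinct nonadjacent $u,v$, its terms split into groups of four. Each group equals, up to sign, the integral of $H_{uv}$ over a rectangle in $\Omega$, so $\hat g_T=0$. Since $g_{[n]}=\sum_T\hat g_T$, we obtain
$$g_{[n]}=\sum_{C\in\mathcal C}g_C+\sum_S\kappa_Sg_S. \tag{18}$$
Here $S$ runs over the nonmaximal cliques, including the empty set, and the integers $\kappa_S$ do not depend on $\varepsilon$. Such a set $S$ contains no maximal clique. Hence $y_S(0)\in\Omega$, and $g_S(\varepsilon)=O(1)$.

(c) Fix $C\in\mathcal C$. The vectors $(a_{C,j},-1)$ form a basis of the space of the variables $(x_C,z)$. Let $p_j$ be the dual basis, extended by zeros, and put $\lambda_j=a_{C,j}^Te$. Then $(e_C,0)=\sum_j\lambda_jp_j$.

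At $y_C(\varepsilon)$, the constraint $1+a_{C,j}^Tx<z$ has slack $\varepsilon\lambda_j$. All other constraints have slacks bounded away from zero, because no other maximal clique is contained in $C$. Thus $y_C(\varepsilon)+\varepsilon\lambda_jp_j\notin\Omega$, while $y_C(\varepsilon)-\eta p_j\in\Omega$ for some $\eta>0$ independent of $\varepsilon$. Lemma 1 gives
$$-g_C'(\varepsilon)=\sum_j\lambda_j\nabla\Phi(y_C(\varepsilon))^Tp_j\ge\frac{|C|+1}\varepsilon-O(1).$$
Integrating and substituting into (18), we obtain $g_{[n]}(\varepsilon)\ge\nu(G)\log(1/\varepsilon)-O(1)$.

Finally, (5) with $y'=(0,1)$ gives $-g_{[n]}'(\varepsilon)\le\nu/\varepsilon$. Hence $g_{[n]}(\varepsilon)\le\nu\log(1/\varepsilon)+O(1)$, which proves $\nu\ge\nu(G)$. $\square$

Table 1 lists some values. In its last row, prescribing only $n/2$ symmetric pairs of zeros makes the worst-case parameter exponential. The corresponding problem has exponentially many functions, yet its universal barrier still has parameter $n+1$.

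| Pattern of $H$ | Worst-case optimal parameter |
|---|---|
| Dense | $n+1$ |
| Diagonal | $2n$ |
| Band with half-bandwidth $w<n$ | $(n-w)(w+2)$ |
| Triangle-free graph with $E$ edges and no isolated vertices | $3E$ |
| Complement of a perfect matching ($n$ even) | $2^{n/2}(n/2+1)$ |

Table 1: Values of $\nu(G)$.
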